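# The Number of Intervals in Optimal Subsampling Designs for Polynomial Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In polynomial regression of degree $q$, a $D$-optimal subsampling design accepts the units whose covariate lies in a union of at most $q+1$ intervals. We determine how many intervals actually occur when the subsampling proportion is fixed and $q$ is large. The number tends to infinity if the covariate distribution is determined by its moments, and it stays bounded otherwise. For a wide class of distributions we obtain its exact asymptotic value, locate the intervals, and show that almost all of them have asymptotically equal mass. The number is asymptotic to $\rho q$ with an explicit $\rho<1$ for a uniform covariate, and to an explicit multiple of $\sqrt q$ for normal and exponential covariates. We also find the limiting efficiency of uniform random subsampling.

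## 1. Introduction

Data sets are often so large, or responses so costly, that a model can be fitted to only part of the units. This part may be chosen at random, for instance with probabilities based on leverage scores (Drineas et al., 2006; Ma et al., 2014). It may also be chosen deterministically, as in the IBOSS method of Wang et al. (2019). If the covariate distribution is known, the best choice is an optimal design bounded by that distribution. Such designs go back to Wynn (1977) and Fedorov (1989), and Sahm and Schwabe (2001) give an equivalence theorem for them.

The closest work to ours is Reuter and Schwabe (2023). Their main theorem states that in polynomial regression of degree $q$ the $D$-optimal subsampling design is the restriction of the covariate distribution to at most $q+1$ intervals. This bound comes from counting roots and takes no account of the distribution or the subsampling proportion. They settle the exact number for several distributions when $q\le2$. Later work treats multiple linear regression (Glemser and Schwabe, 2023) and algorithms for general models (Yang et al., 2026). We know of no sharper count for general degree. Without an upper bound on the design, the $D$-optimal design on an interval has $q+1$ support points and tends to the arcsine law (see Kiefer and Studden, 1976).

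Here we replace the bound $q+1$ by an asymptotic formula. The proof uses the asymptotic theory of Christoffel–Darboux kernels, developed by Máté et al. (1991), Stahl and Totik (1992) and Lubinsky (2009) for compact supports. Eichinger et al. (2021) prove the sine kernel limit for determinate measures, and Eichinger (2022) uses Martin functions for unbounded spectra. We prove the versions we need and claim no novelty for them. Our lower bound rests on the principle that a function without low frequencies must oscillate (Logan, 1965; Eremenko and Novikov, 2004). We apply it through a sign comparison of the kind familiar from the Markov moment problem (Krein and Nudelman, 1977).

Section 2 fixes the model and Section 3 states the main results. Sections 4 and 5 evaluate them for bounded and unbounded covariates. Section 6 treats efficiency, and Section 7 describes what remains open. All proofs are in the Appendix.

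## 2. Model Specification

The data are a large number of independent copies of a pair $(X,Y)$ with
$$Y=\mathbf f(X)^\top\boldsymbol\beta+\varepsilon,\qquad \mathbf f(x)=(1,x,\dots,x^q)^\top .$$
The error is centered, has finite variance and is independent of $X$. There are $p=q+1$ parameters. The covariate has a known distribution $\mu$ with density $f$, and all its moments are finite. We call $\mu$ *determinate* if no other distribution on $\mathbb R$ has the same moments.

The subsampling proportion $\alpha\in(0,1)$ is fixed. Limits refer to $q\to\infty$, and the index $q$ is often omitted.

## 3. Subsampling Design

A subsampling design is a measure $\xi\le\mu$ of mass $\alpha$. It is $D$-optimal if it maximizes the determinant of $\mathbf M(\xi)=\int\mathbf f\mathbf f^\top d\xi$. For a nonzero measure $\eta\le\mu$, define the leverage function
$$L_\eta(z)=\mathbf f(z)^\top\mathbf M(\eta)^{-1}\mathbf f(\bar z),\qquad z\in\mathbb C,$$
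and put $L=L_\mu$. The sensitivity function is $\psi(x,\xi)=\alpha L_\xi(x)$. We start from the following result.

**Theorem 3.1** (Reuter and Schwabe, 2023, Theorem 3.1). *A subsampling design $\xi^*$ is $D$-optimal if and only if it is the restriction of $\mu$ to $\mathcal X^*=\{x:\psi(x,\xi^*)\ge s^*\}$ for some threshold $s^*$. Apart from isolated points, $\mathcal X^*$ consists of disjoint closed intervals $\mathcal I_0,\dots,\mathcal I_r$, two of them unbounded, with $1\le r\le q$.*

The boundary points $a_1>\dots>a_{2r}$ are the sign changes of $\psi-s^*$. We call the $r=r_q$ open intervals between the $\mathcal I_k$ *gaps*. Our first result needs no regularity of the density.

**Theorem 3.2.** *If $\mu$ is determinate, then $r_q\to\infty$. Otherwise $\sup_q r_q<\infty$.*

To find the growth rate, suppose that $f$ is positive exactly on an open interval $J$. The problem is equivariant under affine maps, so three intervals suffice. To each we attach functions $\omega$ on $J$ and $g\ge0$ on $\mathbb C$.

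| $J$ | $\omega(x)$ | $g(z)$ |
|---|---|---|
| $(-1,1)$ | $1/(\pi\sqrt{1-x^2})$ | $\log\lvert z+\sqrt{z^2-1}\rvert$ |
| $(0,\infty)$ | $1/(\pi\sqrt x)$ | $2\lvert\operatorname{Im}\sqrt z\rvert$ |
| $\mathbb R$ | $1/\pi$ | $\lvert\operatorname{Im}z\rvert$ |

**Condition (A).** The distribution $\mu$ is determinate, $f$ is continuous and positive on $J$ and zero elsewhere, and $(1+x^2)f(x)/\omega(x)\to0$ at both ends of $J$.

The relevant scale is
$$N=N_q=\frac{\log L(i)}{2g(i)} .$$
Under (A) we have $N\to\infty$, with $N\sim q$ for bounded $J$ and $N=o(q)$ for unbounded $J$. Moreover
$$f(x)L(x)/N\to\omega(x)\quad\text{locally uniformly on }J. \tag{1}$$
These statements are proved in Lemmas A.2 and A.3.

Let $c>0$ be the unique solution of $\int_J\min(f,c\omega)\,dx=\alpha$, and let $\xi_\infty$ be the subsampling design with density $\min(f,c\omega)$. Put
$$U=\{x\in J:f(x)>c\,\omega(x)\},\qquad \rho=\int_U\omega\,dx .$$
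The set $U$ is nonempty, open and relatively compact in $J$.

**Theorem 3.3.** *Under condition (A):*

1. *$\xi^*_q(E)\to\xi_\infty(E)$ for every Borel set $E$, and $s^*\sim\alpha N/c$.*
2. *$\rho\le\liminf r_q/N\le\limsup r_q/N<\infty$.*

In particular, $r_q=o(q)$ for every unbounded covariate satisfying (A). Our main result identifies the constant and describes the intervals.

**Theorem 3.4.** *Assume (A) and $\mathrm P(f(X)=c\,\omega(X))=0$. Suppose that $J\neq\mathbb R$, or that $X$ is normal, or that $\mathrm E\exp(|X|^\kappa)<\infty$ for some $\kappa>2$. Then:*

1. *$r_q\sim\rho N$.*
2. *The measures $N^{-1}\sum_{k=1}^{2r}\delta_{a_k}$ converge weakly to the measure with density $2\omega\mathbb 1_U$.*
3. *For every $\epsilon>0$, all but $o(r_q)$ of the intervals satisfy $|N\xi_q^*(\mathcal I_k)-c|\le\epsilon$.*

The condition on the level set excludes at most countably many $\alpha$, and none in Examples 4.1, 5.1 and 5.2.

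By (1), the first assertion can be written as
$$r_q\sim\mathrm E\big(L(X)\mathbb 1_U(X)\big),\qquad\text{whereas}\qquad q+1=\mathrm E\,L(X).$$
Thus Theorem 3.1 bounds the number of intervals by the total leverage, but only the leverage of $U$ contributes. The acceptance probability of $\xi_\infty$ is the limit of $\min(1,cL/N)$. The optimal design is therefore asymptotically a deterministic version of leverage sampling with probabilities capped at one.

## 4. Optimal Subsampling for a Bounded Covariate

For $J=(-1,1)$, the function $\omega$ is the arcsine density. Hence Theorem 3.4 gives $r_q/q\to\rho$ with $0<\rho<1$.

**Example 4.1** (uniform distribution). Let $f=1/2$ on $(-1,1)$. Then $U=(-\sin t,\sin t)$ and $c=(\pi/2)\cos t$, where $t\in(0,\pi/2)$ solves
$$\sin t-t\cos t=1-\alpha .$$
We obtain $r_q/q\to2t/\pi$.

## 5. Optimal Subsampling for an Unbounded Covariate

**Example 5.1** (normal distribution). For a standard normal covariate,
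$$L(0)=\sum_{m\le q/2}\binom{2m}{m}4^{-m}\sim\sqrt{2q/\pi},$$
so $N\sim\sqrt q$ by (1). Here $U=(-b,b)$ with $2\Phi(b)-1-2bf(b)=1-\alpha$. The left side is the $\chi^2_3$ distribution function at $b^2$, so $b^2$ is the quantile $\chi^2_{3,1-\alpha}$. Therefore
$$r_q\sim\frac2\pi\sqrt{q\,\chi^2_{3,1-\alpha}} .$$
The boundary points are asymptotically uniform on $(-b,b)$.

*Table 1. Limiting constants for selected subsampling proportions.*

| $\alpha$ | 0.5 | 0.3 | 0.1 | 0.01 |
|---|---|---|---|---|
| uniform, $\lim r_q/q$ | 0.766 | 0.869 | 0.959 | 0.996 |
| normal, $\lim r_q/\sqrt q$ | 0.979 | 1.219 | 1.592 | 2.144 |

**Example 5.2** (exponential distribution). Let $f(x)=e^{-x}$ on $(0,\infty)$. Perron's formula for Laguerre polynomials (Szegő, 1975, Theorem 8.22.3) gives $\log L(-1)\sim4\sqrt q$. Hence $N\sim\sqrt q$ by Lemma A.2. We have $U=(a,b)$, where
$$\sqrt a\,e^{-a}=\sqrt b\,e^{-b},\qquad(1+2a)e^{-a}-(1+2b)e^{-b}=1-\alpha,$$
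and $r_q\sim\frac2\pi(\sqrt b-\sqrt a)\sqrt q$.

**Example 5.3** (log-normal distribution). This distribution is not determinate (Heyde, 1963). By Theorem 3.2, a bounded number of intervals suffices for all degrees.

## 6. Efficiency

The $D$-efficiency of a subsampling design is $\operatorname{eff}(\xi)=(\det\mathbf M(\xi)/\det\mathbf M(\xi^*))^{1/p}$. Uniform random subsampling is the design $\alpha\mu$.

**Theorem 6.1.** *Assume (A) and put $\Lambda=\int_U\omega\log\big(f/(c\omega)\big)\,dx$. Then*
$$\operatorname{eff}(\xi_\infty)=1-o(N/q),\qquad \operatorname{eff}(\alpha\mu)=\alpha\exp\big((\Lambda+o(1))N/q\big).$$

The efficiency of uniform random subsampling thus tends to $\alpha e^\Lambda$ for a bounded covariate. For an unbounded covariate it tends to its smallest possible value $\alpha$. The design $\xi_\infty$ is asymptotically efficient, although it does not depend on $q$.

## 7. Concluding Remarks

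For a fixed subsampling proportion, the bound of $q+1$ intervals is not asymptotically attained. Under (A) it is too large by a constant factor for bounded covariates and has the wrong order for unbounded ones. The equal weights of the classical $D$-optimal design survive as asymptotically equal masses of the intervals.

One case remains incomplete. For distributions on the whole line outside Theorem 3.4, such as the Laplace distribution, we prove the order $N$ and the lower bound $\rho N$, but not a matching upper constant. We also give no convergence rates and do not let $\alpha$ vary with $q$.

## Appendix A. Proofs

We write $y=\operatorname{Im}z$ and $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$. Constants $C,c_1,c_2$ are positive and independent of $q$. Put $h=\mathbb 1_{\mathcal X^*}$, $s=s^*/\alpha$ and $L^*=L_{\xi^*}$.

For $\eta\le\mu$, let $P_k$ be the orthonormal polynomials and $K_\eta(z,t)=\sum_{k\le q}P_k(z)P_k(t)$ their reproducing kernel. Then $L_\eta(z)=K_\eta(z,\bar z)\ge1$. The boundary points are zeros of the polynomial
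$$F(z)=K_{\xi^*}(z,z)-s,\qquad\text{and}\qquad |F|\le L^*+s .$$

We use the following classical facts. See Akhiezer (1965, Chapters 1 and 2) for (P1)–(P4), and Hörmander (1983, Theorem 4.1.9) for (P5).

**(P1)** $L_\eta(z)$ is the maximum of $|Q(z)|^2$ over complex polynomials of degree at most $q$ with $\|Q\|_{L^2(\eta)}\le1$. In particular, $L^*\ge L$.

**(P2)** The zeros of each $P_k$ are real, simple and in the convex hull of the support. Hence $L_\eta(x+iy)$ is nondecreasing in $|y|$. Let $x_j$ be the zeros of $P_q$ and $\gamma_k=\int xP_{k-1}P_k\,d\eta$. Then
$$H(z):=\frac{\gamma_pP_p(z)}{P_q(z)}=z-b_q-\sum_j\frac{w_j}{z-x_j},\qquad b_q\in\mathbb R,\quad w_j>0,\quad\sum_jw_j=\gamma_q^2 .$$
The Christoffel–Darboux formula reads $K_\eta(z,t)=P_q(z)P_q(t)(H(z)-H(t))/(z-t)$. Thus
$$K_\eta(z,z)=P_q(z)^2H'(z),\qquad L_\eta=|P_q|^2S,\qquad S(z)=1+\sum_j\frac{w_j}{|z-x_j|^2}.$$

**(P3)** If $t_0$ is real and $P_q(t_0)\ne0$, then $K_\eta(t_0,\cdot)$ has $q$ simple real zeros $t_1,\dots,t_q$. The quadrature with nodes $t_0,\dots,t_q$ and weights $1/L_\eta(t_j)$ is exact for $\eta$ up to degree $2q$.

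**(P4)** If $\mu$ is not determinate, $L$ is bounded on compact subsets of $\mathbb C$, uniformly in $q$. If $\mu$ is determinate and has no atoms, then $L(z)\to\infty$ for every $z$.

**(P5)** Let subharmonic functions $u_q$ on $\mathbb C$ be locally uniformly bounded above and bounded below at one point. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along it, $\limsup_q\sup_E(u_q-v)\le\sup_E(u-v)$ for compact $E$ and continuous $v$.

Five lemmas precede the proofs of the theorems. The first compares $\xi^*$ with a design that has no gaps.

**Lemma A.1.** *Let $\eta=\theta\mu$ be a subsampling design with $\theta\ge\delta>0$. Put $\mathbf B=\mathbf M(\eta)^{-1/2}\mathbf M(\xi^*)\mathbf M(\eta)^{-1/2}$ and $\Gamma=\int L_\eta(h-\theta)\,d\mu$. Then*
$$\operatorname{tr}(\mathbf B+\mathbf B^{-1}-2\mathbf I)+\int|L^*-s|\,|h-\theta|\,d\mu=\Gamma=\operatorname{tr}\mathbf B-p, \tag{2}$$
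$$\mathbf M(\xi^*)\ge\frac{\delta}{2+\Gamma}\,\mathbf M(\mu). \tag{3}$$

*Proof.* The definitions give $\Gamma=\operatorname{tr}\mathbf B-p$ and $\int L^*(h-\theta)\,d\mu=p-\operatorname{tr}\mathbf B^{-1}$. In the latter integral we may replace $L^*$ by $L^*-s$, because both designs have mass $\alpha$. The integrand is then nonnegative by Theorem 3.1. This proves (2). Each eigenvalue $\lambda$ of $\mathbf B$ therefore satisfies $\lambda+1/\lambda-2\le\Gamma$, which gives (3). ∎

The next three lemmas describe the leverage function. They assume (A), so $N\to\infty$ by (P4).

**Lemma A.2.** *We have $N^{-1}\log L\to2g$ locally uniformly on $\mathbb C$. For the zeros $x_j$ belonging to $\mu$, we have $N^{-1}\sum_j\delta_{x_j}\to\omega\,dx$ vaguely. Consequently $N\sim q$ for bounded $J$, and $N=o(q)$ otherwise.*

*Proof.* Let $\Omega=\mathbb C\setminus\bar J$. The ratios $|t-i|/|t-z|$, $t\in\bar J$, are bounded above and below locally uniformly in $z\in\Omega$. By (P2),
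$$\log L=V+O(1)\text{ locally uniformly on }\Omega,\qquad V=\log\big(S(i)|P_q|^2\big).$$
The function $V$ is harmonic on $\Omega$ and symmetric under conjugation, and $L\ge1$. By Harnack's theorem, every subsequence has a further one along which $N^{-1}\log L$ converges locally uniformly on $\Omega$. The limit $v\ge0$ is harmonic and $v(i)=2g(i)$. Monotonicity in $|y|$ shows that $N^{-1}\log L$ is locally uniformly bounded on all of $\mathbb C$.

Take an upper half-disc whose diameter $I$ is a compact subinterval of $J$. Let $m(z)$ be the harmonic measure of its arc. For $Q$ as in (P1), $\int_I\log^+|Q|^2dx\le1/\min_If$. On $I$, harmonic measure has density at most $1/(\pi y)$. Subharmonicity gives
$$\log|Q(z)|^2\le C/y+CNm(z).$$
Maximizing over $Q$ yields $v\le Cm$. Thus $v$ has boundary value zero on $J$.

Now use the variable $\zeta=z+\sqrt{z^2-1}$, $\zeta=\sqrt z$ or $\zeta=z$, respectively. Then $v$ becomes a nonnegative harmonic function outside the unit disc or on a half-plane. It is bounded on bounded sets and vanishes at all but at most two finite boundary points. It is therefore a multiple of $\log|\zeta|$ or of $\operatorname{Im}\zeta$. Hence $v=2g$.

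Convergence is also uniform near $\bar J$, by $L\ge1$ and monotonicity in $|y|$, since $g$ is continuous and vanishes on $\bar J$. By (P5), $V/N\to2g$ in $L^1_{\rm loc}(\mathbb C)$. The limit of the zeros follows from $\Delta V=4\pi\sum_j\delta_{x_j}$ and $\Delta g=2\pi\omega\,dx$. The last assertion follows by comparing total masses. ∎

We need a device for approximating entire functions by polynomials. Let $G$ be entire with Gaussian decay in the strip $|y|\le\tau$, and put
$$\mathcal E=\frac1{2\pi\tau}\int_{|y|=\tau}|G(z)|L_\eta(z)^{-1/2}|dz|,\qquad Q(t)=\frac1{2\pi i}\oint G(z)\frac{1-K_\eta(t,\bar z)/L_\eta(z)}{z-t}\,dz .$$
The second integral runs along the boundary of the strip. Its numerator vanishes at $t=z$, so $Q$ is a polynomial of degree less than $q$. We have $\|K_\eta(\cdot,\bar z)\|^2=L_\eta(z)$ and $|K_\eta(x,\bar z)|^2\le L_\eta(x)L_\eta(z)$. Cauchy's formula therefore gives
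$$\|G-Q\|_{L^2(\eta)}\le\mathcal E,\qquad|G(x)-Q(x)|\le\mathcal E\,L_\eta(x)^{1/2}\quad(x\in\mathbb R). \tag{4}$$

**Lemma A.3.** *Let $\eta$ have density $f_\eta=\theta f$, where $\theta:J\to[\delta,1]$ is continuous and $\delta>0$. Put $\ell=\ell(x)=1/(N\omega(x))$. Then, locally uniformly in $x\in J$, we have $f_\eta(x)L_\eta(x)/N\to\omega(x)$ and*
$$k_x(u):=\Big(\frac{f_\eta(x+u\ell)}{f_\eta(x)}\Big)^{1/2}\frac{K_\eta(x,x+u\ell)}{L_\eta(x)}\to\operatorname{sinc}u\quad\text{in }L^2(du).$$

*Proof.* Since $L\le L_\eta\le L/\delta$, we have $N^{-1}\log L_\eta\to2g$. It suffices to consider sequences $x=x_q\to x_0\in J$.

Let $\sigma>\pi\omega(x_0)$. For small $d>0$, we have $g(z)\le(\sigma-2d)|y|$ on $|z-x_0|\le2d$. For $Q$ as in (P1), put $G(z)=Q(z)e^{-N(z-x)^2}$. On the circle $|z-x|=d$,
$$|G(z)|e^{-\sigma N|y|}\le e^{-N(d^2-o(1))}.$$
Split the sine below into two exponentials and move the two integrals to the upper and lower semicircles. This gives, uniformly in $Q$,
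$$Q(x)=\int_{x-d}^{x+d}G(t)\frac{\sin\sigma N(t-x)}{\pi(t-x)}\,dt+o(1).$$
Apply the Cauchy–Schwarz inequality, and then let $d\to0$ and $\sigma\downarrow\pi\omega(x_0)$. We obtain $\limsup L_\eta(x)/N\le\omega(x_0)/f_\eta(x_0)$.

Now let $0<\sigma<\pi\omega(x_0)$ and
$$G(z)=e^{-N(z-x)^2}\operatorname{sinc}\big(\sigma N(z-x)/\pi\big).$$
Choose $d$ with $g(z)\ge(\sigma+2d)|y|$ on $|z-x_0|\le3d$. Choose $0<\tau\le d$ with $\tau^2+\sigma\tau\le d^2/2$. At $z=x+u\pm i\tau$, the function $|G|L_\eta^{-1/2}$ is at most $e^{-N(d\tau-o(1))}$ for $|u|\le d$, and at most $e^{-Nu^2/2}$ for $|u|>d$. So $\mathcal E$ is exponentially small in $N$. The polynomial in (4) satisfies
$$Q(x)\to1,\qquad N\|Q\|^2\to\pi f_\eta(x_0)/\sigma .$$
Letting $\sigma\uparrow\pi\omega(x_0)$ gives the matching lower bound by (P1).

Finally, the reproducing property gives
$$\frac1{\ell f_\eta(x)}\Big\|\frac Q{Q(x)}-\frac{K_\eta(x,\cdot)}{L_\eta(x)}\Big\|^2=\frac1{\ell f_\eta(x)}\Big(\frac{\|Q\|^2}{|Q(x)|^2}-\frac1{L_\eta(x)}\Big)\to\frac{\pi\omega(x_0)}\sigma-1 .$$
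By (4), this is also the limit of the squared $L^2(du)$ distance between $k_x$ and $\operatorname{sinc}(\sigma u/(\pi\omega(x_0)))$. Let $\sigma\uparrow\pi\omega(x_0)$ again. ∎

**Lemma A.4.** *For every $C_0$ there is an $R$ such that $L(x)\ge C_0N$ for all $|x|\ge R$ and all large $q$.*

*Proof.* By Lemma A.2, a fixed bounded interval contains at least $c_1N$ of the $x_j$. Also $S(u+i/4)\ge S(u+i/8)/4$ for real $u$. Hence
$$L(u\pm i/4)\ge\frac{L(u+i/4)}{L(u+i/8)}\ge\frac14\prod_j\frac{(u-x_j)^2+1/16}{(u-x_j)^2+1/64}\ge\frac14\exp\frac{c_2N}{1+u^2}.$$
Suppose that $L(x)<C_0N$ along a sequence with $q\to\infty$ and $|x|\to\infty$. Since $L\ge P_2^2$, we have $x^4=O(N)$. Thus $m=c_2N/(2x^2)$ is at least a constant times $\sqrt N$.

Apply (4) with $\eta=\mu$, $\tau=1/4$ and $G(z)=e^{-m(z-x)^2}\operatorname{sinc}(m(z-x)/\pi)$. At $z=x+v\pm i/4$ we have $|G|\le e^{m(5/16-v^2)}$. We also have $L\ge e^m/4$ for $|v|\le1$, and $L\ge1$ elsewhere. So $\mathcal E=O(e^{-3m/16})$. By (A),
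$$\|G\|^2\le\frac\pi m\sup_{|t-x|\le1}f(t)+e^{-2m}=o(1/N).$$
Now (4) and (P1) give $1=G(x)\le L(x)^{1/2}(\|G\|+2\mathcal E)\to0$, a contradiction. ∎

The last lemma will show that accepted intervals cannot be long.

**Lemma A.5.** *Let $0<\tau<\tau'\le1$ and $G(u)=\operatorname{sinc}(u)\operatorname{sinc}(u-\tau)$. If $v:\mathbb R\to[0,1]$ is measurable and equals one on $[0,\tau']$, then*
$$\int G\,(v-\tau)\,du\ge\int_\tau^{\tau'}G\,du>0 .$$

*Proof.* Let $v_0$ be the indicator of $\bigcup_{k\in\mathbb Z}[k,k+\tau]$. The partial fraction expansion of the cotangent gives $\sum_kG(u+k)=\operatorname{sinc}\tau$. Hence $\int G(v_0-\tau)\,du=0$. Outside $[0,\tau]$, we have $G\le0$ where $v_0=1$ and $G\ge0$ where $v_0=0$. Thus $G(v-v_0)\ge0$ everywhere. On $(\tau,\tau')$ this function equals $G>0$. ∎

### Proof of Theorem 3.2

Suppose that $\mu$ is not determinate. Choose a compact interval $I$ with $\mu(I)>1-\alpha$. Apply Lemma A.1 with $\theta=\delta=1-(1-\alpha)/\mu(I)$ on $I$ and $\theta=1$ elsewhere. By (P4), $\Gamma\le\delta^{-1}\int_IL\,d\mu=O(1)$, so $L^*\le CL$ by (3).

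The set $\mathcal X^*$ meets $I$, which gives $s\le\max_IL^*=O(1)$. Hence $F$ is locally bounded, uniformly in $q$. On the real line $L^*\ge L$, and $L$ is bounded below by a fixed quadratic. So there is an $R$ with $F(x)\ge1$ for $|x|\ge R$. Jensen's formula gives
$$2r\log2\le\max_{|z-R|=4R}\log|F(z)|, \tag{5}$$
and $r_q$ is bounded.

Now let $\mu$ be determinate. By (P4), Dini's theorem and the quadratic lower bound, $\min_{\mathbb R}L\to\infty$. Since $L^*\le s$ on the gaps, $s\to\infty$.

Assume that $r\le r_0$ along a subsequence. Choose $R$ with $\mathrm P(|X|>R)\le(1-\alpha)/2$ and $\mathrm EX^2\le\alpha R^2/4$. Some gap meets $[-R,R]$ in a set of probability at least $(1-\alpha)/(2r_0)$. By absolute continuity it contains an interval $[t_0-2d,t_0+2d]\subset[-R,R]$ with $d>0$ independent of $q$. We may choose $t_0$ so that (P3) applies to $\xi^*$. Put
$$Q(t)=K_{\xi^*}(t_0,t)/L^*(t_0),\qquad\text{so that}\qquad\|Q\|_{L^2(\xi^*)}^2=1/L^*(t_0)\ge1/s .$$

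The polynomial $\Pi(t)=(t-t_0)Q(t)$ is orthogonal to all polynomials of degree less than $q$. No gap contains two nodes $t',t''$. Otherwise $\Pi^2/((t-t')(t-t''))$ would be positive $\xi^*$-almost everywhere and have integral zero.

The nodes in gaps therefore have total weight at most $r_0/\min L\to0$. The nodes outside $[-R,R]$ have total weight at most $\alpha/4$, by Chebyshev's inequality. Every remaining node has weight at most $1/s$, so eventually at least $\alpha s/2$ nodes remain. As $|t_j-t_0|\ge2d$ for $j\ge1$,
$$0<Q(t_0+d)Q(t_0-d)=\prod_{j\ge1}\Big(1-\frac{d^2}{(t_j-t_0)^2}\Big)\le\exp\Big(-\frac{\alpha d^2s}{8R^2}\Big). \tag{6}$$

On the other hand, let $x=t_0\pm d$. The function $v(t)=(t-t_0)/(t-x)$ takes values in $[2/3,2]$ on the support of $\xi^*$. Orthogonality of $\Pi$ to $(Q(t)-Q(x))/(t-x)$ gives
$$Q(x)\int Qv\,d\xi^*=\int Q^2v\,d\xi^* .$$
Hence $|Q(x)|\ge\|Q\|/3$, and the product in (6) is at least $1/(9s)$. This contradicts $s\to\infty$. ∎

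### Proof of Theorem 3.3

Use Lemmas A.1 and A.3 with $\eta=\xi_\infty$. Here $\theta=\min(1,c\omega/f)$ on $J$, and we set $\theta=1$ elsewhere. By (A), $\theta$ is continuous and bounded below by some $\delta>0$.

*Step 1: the threshold.* Lemma A.3 gives $L_\eta/N\to\max(\omega/f,1/c)$ locally uniformly on $J$. The limit equals $1/c$ on $U$, and $h-\theta\in[-1,0]$ outside $U$. By dominated convergence,
$$\Gamma=\int\Big(L_\eta-\frac Nc\Big)(h-\theta)\,d\mu\le\int_U\Big|L_\eta-\frac Nc\Big|\,d\mu+\int_{J\setminus U}\Big(\frac Nc-L_\eta\Big)_+d\mu=o(N). \tag{7}$$
Put $\boldsymbol\phi=\mathbf M(\eta)^{-1/2}\mathbf f$ and
$$e(x)=N^{-1}\big|\mathbf B^{-1/2}(\mathbf B-\mathbf I)\boldsymbol\phi(x)\big|^2 .$$
By (2) and (7), $\int e\,d\eta\to0$. On the real line,
$$|L^*-L_\eta|=|\boldsymbol\phi^\top\mathbf B^{-1}(\mathbf B-\mathbf I)\boldsymbol\phi|\le(L^*Ne)^{1/2}.$$
So $L^*/N\to1/c$ in measure on $U$. On $U$ we also have $|h-\theta|\ge\min(\theta,1-\theta)>0$. Hence (2) gives $(L^*-s)/N\to0$ in measure there. It follows that $s/N\to1/c$.

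*Step 2: the limit design.* Let $x$ range over a compact subset of $J$, let $0\le\tau\le1$, and put $x'=x+\tau\ell(x)$. Since $\mathbf B\le\mathbf I/\delta$,
$$\Big|\int K_\eta(x,t)K_\eta(x',t)\Big(\frac{h(t)}{\theta(t)}-1\Big)d\eta(t)\Big|=|\boldsymbol\phi(x')^\top(\mathbf B-\mathbf I)\boldsymbol\phi(x)|\le CNe(x)^{1/2}.$$
Substitute $t=x+u\ell(x)$ and apply Lemma A.3 at $x$ and $x'$. Since $\ell(x')/\ell(x)\to1$ and $\theta$ is continuous, we obtain uniformly in $x$ and $\tau$
$$\Big|\int\operatorname{sinc}(u)\operatorname{sinc}(u-\tau)\big(h(x+u\ell(x))-\theta(x)\big)du\Big|\le Ce(x)^{1/2}+o(1). \tag{8}$$

Take $\tau=0$ and integrate against a continuous function $\chi$ with compact support in $J$. For fixed $u$, the map $x\mapsto x+u\ell(x)$ tends to the identity in $C^1$ near that support. Hence $\int\chi(x)h(x+u\ell(x))\,dx-\int\chi h\,dx\to0$. Dominated convergence in $u$ gives $\int\chi h\,dx\to\int\chi\theta\,dx$. As $h$ is bounded, this extends to all $\chi\in L^1(J)$. The choice $\chi=f\mathbb 1_E$ completes assertion 1.

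*Step 3: the lower bound.* Fix $0<\epsilon<1$. Call $\mathcal I_k$ *heavy* if its mass exceeds $(1+\epsilon)c/N$, and *light* otherwise. Let $E\subset U$ be compact, and let $E'\subset U$ be a compact neighborhood of $E$. Put
$$Z=\{x\in E':[x,\,x+(1+\epsilon/4)\theta(x)\ell(x)]\subset\mathcal X^*\}.$$
On $E'$, the values of $\theta$ stay in a compact subset of $(0,1)$. For $x\in Z$, apply Lemma A.5 with $\tau=\theta(x)$ and $\tau'=\min(1,(1+\epsilon/4)\tau)$. It bounds the left side of (8) below by a positive constant. Since $\int e\,d\eta\to0$, the Lebesgue measure $|Z|$ tends to zero.

On $U$ we have $f\theta\ell=c/N$. Suppose that $x\in E$ lies in a heavy interval and that $q$ is large. By uniform continuity, there is an $a$ with
$$x\in[a,\,a+(1+\epsilon/2)\theta(x)\ell(x)]\subset\mathcal X^*,$$
and then $[a,a+\epsilon\theta(x)\ell(x)/8]\subset Z$. Thus $Z$ fills a fixed positive proportion of $[x-C/N,x+C/N]$. By Fubini's theorem, the set of such $x$ has measure $O(|Z|)=o(1)$.

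Let $O\subset U$ be open, and take $E\subset O$. Light intervals meeting $E$ have length $O(1/N)$, so they eventually lie in $O$. Using Step 2 and exhausting $O$ by compact sets, we find
$$\liminf\sum_{\mathcal I_k\subset O,\ \mathcal I_k\text{ light}}\xi^*(\mathcal I_k)\ge c\int_O\omega\,dx. \tag{9}$$
Each term is at most $(1+\epsilon)c/N$, and $\epsilon$ is arbitrary. Therefore
$$\liminf N^{-1}\#\{k:\mathcal I_k\subset O\}\ge\int_O\omega\,dx. \tag{10}$$
Taking $O=U$ gives the lower bound.

*Step 4: the upper bound.* By (3), (7) and Step 1,
$$|F|\le CNL\quad\text{on }\mathbb C. \tag{11}$$
Lemma A.4 with $C_0=2/c$ gives an $R$ such that $F(x)\ge L(x)-s\ge1$ for $|x|\ge R$ and large $q$. Now (5) and Lemma A.2 give $r=O(N)$. ∎

### Proof of Theorem 3.4

The main task is to show that
$$u_q:=N^{-1}\log|F|\to2g\quad\text{in }L^1_{\rm loc}(\mathbb C). \tag{12}$$
By (11) and $F(R)\ge1$, fact (P5) applies. Every subsequential limit $u$ is symmetric under conjugation and satisfies $u\le2g$. By the maximum principle, either $u=2g$, or $u<2g$ throughout $\mathbb C\setminus\bar J$. We exclude the second alternative.

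*The case $J\ne\mathbb R$.* At the real point $-2\notin\bar J$ we have $F\ge L-s$. Lemma A.2 and (P5) give $u(-2)\ge2g(-2)$, as required.

*An inequality for $J=\mathbb R$.* Suppose that $u<2g$ in the upper half-plane. By (P5), there is an $\epsilon>0$ such that, along the subsequence,
$$|F|\le e^{-2\epsilon N}L\quad\text{on }D=\{|z-2i|\le1\}. \tag{13}$$
Lemmas A.3 and A.4 and monotonicity in $|y|$ also give
$$s/L\le C\text{ on }\mathbb C,\qquad s/L(iT)\le se^{-2N}\to0\quad(T\ge1). \tag{14}$$
In both remaining cases we construct a function $W$, analytic for $y>0$, and numbers $A\ge T\ge4$ such that
$$|W|\le e^{-\epsilon N}\text{ on }D,\qquad|W(iT)|\ge\tfrac14,\qquad|W(z)|\le C(A/y)^4\quad(|z|\le2A,\ y\ge2). \tag{15}$$
We may take $C\ge16$, so that the last bound is at least one.

Apply the sub-mean value inequality to $\log|W|$ on the circle $z=iT+(T-2)e^{it}$. A proportion of at least $1/(\pi T)$ of this circle lies in $D$. On the whole circle $y\ge T(1+\sin t)/2$, and $\log(1+\sin t)$ has mean $-\log2$. Thus (15) implies
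$$\frac{\epsilon N}{\pi T}\le\log(4C)+4\log\frac{4A}T. \tag{16}$$

*The normal case.* We may assume that $X$ is standard normal, so $N\sim\sqrt q$ as computed in Example 5.1. Use (P2) for $\mu$. For the Hermite polynomials, $\gamma_p=\sqrt p$, all $w_j=1$, and
$$L(t)=pP_q(t)^2+pP_p(t)^2-\sqrt p\,tP_q(t)P_p(t).$$
Together with (1), this gives $P_q^2+P_p^2=O(q^{-1/2})$ on $[-R,R]$.

Let $\mathbf B_0$ be the information matrix of $\xi^*$ in the basis $P_0,\dots,P_q$. Then $\mathbf B_0\le\mathbf I$, and $\|\mathbf B_0^{-1}\|=o(\sqrt q)$ by (3) and (7). Consequently
$$0\le\mathbf B_0^{-1}-\mathbf I\le o(\sqrt q)(\mathbf I-\mathbf B_0).$$
All gaps lie in $[-R,R]$. By this inequality and the Christoffel–Darboux formula,
$$|K_{\xi^*}(z,z)-K_\mu(z,z)|\le o(\sqrt q)\int_{-R}^R|K_\mu(z,t)|^2d\mu(t)\le o(1)\,|P_q(z)|^2\frac{|H(z)|^2+p}{y^2}.$$
Put $W=F/P_q^2$ and $A=\sqrt q$. Since $|H(z)|\le|z|+q/y$, we get uniformly for $|z|\le2A$, $y\ge2$,
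$$W(z)=1+\sum_j\frac1{(z-x_j)^2}-\frac s{P_q(z)^2}+o\big((A/y)^4\big).$$
Here $|P_q|^{-2}=S/L$ and $S\le1+q/y^2$. So (13) and (14) give the first and third conditions in (15).

Take $T=\gamma\sqrt q$ with $0<\gamma\le1$ fixed. The empirical distribution of the scaled Hermite zeros $x_j/\sqrt q$ tends to the semicircle law on $[-2,2]$. Its Stieltjes transform is $(\zeta-\sqrt{\zeta^2-4})/2$, and therefore
$$W(iT)\to\frac12\Big(1+\frac\gamma{\sqrt{\gamma^2+4}}\Big)\ge\frac12 .$$
Now (16) yields $\epsilon/(\pi\gamma)\le\log(4C)+4\log(4/\gamma)$. Neither $\epsilon$ nor $C$ depends on $\gamma$, so this is false for small $\gamma$.

*The case $\mathrm E\exp(|X|^\kappa)<\infty$.* Put $A=T=q^\beta$ with $1/\kappa<\beta<1/2$. Let $Q$ have degree at most $q$ and $\|Q\|_{L^2(\mu)}=1$. Expansion in Legendre polynomials on $[-1,1]$ gives $|Q(x)|\le(C|x|)^q$ for $|x|\ge1$. Since $\beta\kappa>1$, it follows that $\int_{|x|>A/4}x^2|Q|^2d\mu\le e^{-q}$ for large $q$. By (3) and (7),
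$$\|xQ\|_{L^2(\xi^*)}\le\tfrac A2\|Q\|_{L^2(\xi^*)} .$$
Now use (P2) for $\xi^*$. The last inequality gives $\sum_jw_j\le A^2/4$. Applied to $P_q/(x-x_j)$, it also gives $|x_j|\le A/2$.

The function $V=\log((1+A^2)|P_q|^2)$ is harmonic for $y>1$, where $V\ge\log L^*\ge0$. Moreover $V(2iA)-V(iA)\ge q\log3$. Harnack's inequality on this half-plane gives
$$q\le V(2iA)\le2A\,V(2i)=O\big(A(N+\log q)\big).$$
Since $\beta<1/2$, we conclude that $N/A\to\infty$.

Put $W=F/P_q^2=1+\sum_jw_j(z-x_j)^{-2}-s/P_q^2$. We have $|P_q|^{-2}\le(1+A^2/y^2)/L$, so (13) and (14) give (15). Then (16) says that $N=O(A)$, a contradiction. This completes the proof of (12).

*Counting the intervals.* Take Laplacians in (12). The counting measure of the zeros of $F$, divided by $N$, converges vaguely on $\mathbb C$ to $2\omega\,dx$.

Let $E$ be a finite union of compact intervals in $\{x\in J:f<c\omega\}$. By (1) and $s\sim N/c$, we have $F\ge L-s>0$ on $E$ for large $q$. All boundary points thus lie in the compact set $[-R,R]\setminus\operatorname{int}E$. Hence
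$$\limsup\frac rN\le\int_{(J\cap[-R,R])\setminus E}\omega\,dx .$$
Exhausting $\{f<c\omega\}$ gives $\limsup r/N\le\int_{\{f\ge c\omega\}}\omega\,dx$. This equals $\rho$, by the condition on the level set. Together with (10), this proves assertion 1. Assertion 2 follows from (10), assertion 1 and the portmanteau theorem.

For assertion 3, put $m_k=N\xi^*(\mathcal I_k)/c$, and use light and heavy intervals for an arbitrary $\epsilon\in(0,1)$. By (9) and assertion 1,
$$(1+\epsilon)\,\#\{\text{heavy}\}+\sum_{\text{light}}(1+\epsilon-m_k)=(1+\epsilon)(r+1)-\sum_{\text{light}}m_k\le(\epsilon\rho+o(1))N .$$
For a light interval, $|m_k-1|\le(1+\epsilon-m_k)+\epsilon$. Hence $\sum_k\min(1,|m_k-1|)\le(2\epsilon\rho+o(1))N$. As $\epsilon$ is arbitrary, this sum is $o(N)$. ∎

### Proof of Theorem 6.1

With $\eta=\xi_\infty$, optimality of $\xi^*$ and (7) give
$$0\le\log\det\mathbf B\le\operatorname{tr}\mathbf B-p=\Gamma=o(N).$$
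This is the first assertion. Next let $\eta_t=\theta^t\mu$ for $0\le t\le1$. By Lemma A.3,
$$\frac1N\frac d{dt}\log\det\mathbf M(\eta_t)=\frac1N\int_UL_{\eta_t}\log\theta\,d\eta_t\to\int_U\omega\log\theta\,dx=-\Lambda .$$
The convergence is bounded in $t$, because $L_{\eta_t}\le L/\delta$. Integrating over $t$ and using the first assertion, we get
$$\log\det\mathbf M(\mu)-\log\det\mathbf M(\xi^*)=(\Lambda+o(1))N.$$
The second assertion follows from $\mathbf M(\alpha\mu)=\alpha\mathbf M(\mu)$. ∎
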